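\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\M}{\mathsf{M}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\jb}{\bar{\jmath}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Third-Order Asymptotics of Sequential Soft Guessing Allowing Errors at Regular Distortion Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A soft guess of a sequence under log-loss is a sequential predictor judged by its cumulative loss. We study guessing with such predictors under general bounded losses, when the guesser may give up with probability $\epsilon\in(0,1)$. The source is memoryless on a finite alphabet. We assume that the dispersion is positive and that the distortion level is regular, meaning that the optimal reconstruction distribution is unique and varies smoothly. We determine the logarithm of the minimal guessing moment up to $o(\log n)$. The same proof gives the third-order term $\beta\log n$ of lossy source coding with feedforward. Without feedforward, $\beta=1/2$ for finite reconstruction alphabets. With feedforward, $\beta$ depends on the source and the loss, and every value in $(-1/2,1/2]$ occurs. We evaluate it in closed form for finite reconstruction alphabets under a nondegeneracy condition, and for the tunable loss of order $\alpha>1$ at small distortion (at every level of positive rate if the source is binary).
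\end{abstract}

\section{Introduction}
The study of guessing began with Massey \cite{Massey} and Arikan \cite{Arikan}, and Arikan and Merhav \cite{ArikanMerhav} added a distortion criterion. Kuzuoka \cite{Kuzuoka} let the guesser give up with a prescribed probability and expressed the cost through the smooth R\'enyi entropy. Sakai and Tan \cite{Sakai} expanded that entropy to the third order. Wu and Joudeh \cite{Wu} introduced soft guessing, in which a guess is a probability distribution scored by log-loss.

Saito \cite{Saito} combined soft guessing with errors, and Saito and Joudeh \cite{SaitoJoudeh} found the optimal strategy and treated side information. These results rest on a special property of log-loss: a soft guess at level $D$ is equivalent to an arbitrary list of $\lfloor e^{D}\rfloor$ outcomes. The concluding section of \cite{Saito} asks for an extension to the tunable loss \cite{Liao,Kurri} and for connections to lossy source coding.

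Applying the tunable loss to the probability of the whole sequence only relabels the distortion level. The $n$-letter loss of \cite{Saito} suggests a different extension, because
\begin{align}
\log\frac{1}{\hat P^n(x^n)}=\sum_{i=1}^n\log\frac1{\hat P(x_i|x^{i-1})}. \label{Chain}
\end{align}
A soft guess is therefore a \emph{predictor}, and it is accepted when its cumulative loss is at most $nD$. This formulation makes sense for any loss, but the reduction to lists is lost.

A list of predictors is a class of experts in the competitive prediction problem of Weissman and Merhav \cite{Weissman}, or equivalently a lossy source code with feedforward \cite{Venkataramanan}. For memoryless sources, feedforward leaves the rate-distortion function $R$ unchanged. Cooper and Ellis \cite{Cooper} obtained refined bounds for the worst-case binary Hamming version. For codes without feedforward, the dispersion $V$ was found in \cite{Ingber,Kostina}. Tan \cite{Tan} recently proved that, for finite alphabets and every interior distortion level, their third-order term is $\frac12\log n+O(1)$.

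Our result is the third-order term for predictors. For a finite-alphabet memoryless source, a regular distortion level, and $V>0$, the logarithm of the least number of predictors that achieves error probability $\epsilon$ is
\[
nR-\sqrt{nV}\,\Phi^{-1}(\epsilon)+\beta\log n+o(\log n).
\]
The minimal $\rho$-th guessing moment has the corresponding coefficient $\rho\beta-\frac12$. We give a single-letter formula for $\beta$. For a binary source under the tunable loss, it varies continuously between the log-loss value $-\frac12$ and the Hamming value $0$. For ternary sources under Hamming loss, it takes every value in $(0,\frac12]$.

The proof uses Csisz\'ar's dual condition \cite{Csiszar} and the tilted information of \cite{Kostina}. As in \cite{Tan}, the decisive sequences are those whose tilted information is near its $(1-\epsilon)$-quantile. Our predictor re-solves the single-letter problem as its loss budget changes, an idea that also produces logarithmic terms in online knapsack problems \cite{Lueker}. It bets on the remaining symbols in the manner of Kelly \cite{Kelly}, and its parameters are modeled on the Kalman--Bucy filter \cite{Kalman}. The main new step is a pathwise identity (Lemma \ref{LemIdentity}) from which both the converse and the achievability follow.

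Section \ref{Pre} defines regular levels and the coefficient $\beta$. Section \ref{Main} formulates the problem and states the main theorem, and Section \ref{Proof} proves it. Section \ref{Explicit} evaluates $\beta$, and Section \ref{Conclusion} concludes.

\section{Preliminaries}\label{Pre}
\subsection{Basic Notations}
Logarithms are natural, and $\Phi$ is the standard Gaussian distribution function. The source distribution $P$ is positive on a finite set $\mathcal X$. Let $\mathcal H$ be the space of functions on $\mathcal X$ with mean zero under $P$. For random variables we write $\ip{U}{U'}=\E[UU']$ and $\|U\|^2=\ip UU$, and we identify $h\in\mathcal H$ with $h(X)$. The letter $C$ denotes constants independent of $n$, and $\tilde O(\cdot)$ hides a fixed power of $\log n$.

We identify a reconstruction with its loss vector $a=(a(x))_{x\in\mathcal X}$. A \emph{loss} is a compact set $\mathcal A\subset[0,\infty)^{\mathcal X}$ with $\min_{a\in\mathcal A}a(x)=0$ for every $x$. Finite distortion matrices with a zero in each row are examples. Another is the tunable loss of order $\alpha\in(1,\infty)$, where $\hat P$ ranges over all distributions on $\mathcal X$:
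\begin{align}
a(x)=\frac{1-\hat P(x)^{\theta}}{\theta},\qquad \theta=1-\frac1\alpha. \label{Tunable}
\end{align}

\subsection{Regular Levels and the Coefficient $\beta$}
Fix $D>0$ and $\lambda>0$. For small $\omega=(g,\eta)\in\mathcal H\times\mathbb R$, let
\begin{align}
F(\omega):=\min_Q\Big\{-\sum_xP(x)(1+g(x))\log\int e^{-(\lambda+\eta)(a(x)-D)}\,dQ(a)\Big\}, \label{DefF}
\end{align}
where $Q$ ranges over distributions on $\mathcal A$. This is the Lagrangian form of the rate-distortion problem for the source $P(1+g)$ at slope $-(\lambda+\eta)$.

\begin{Definition}\label{DefRegular}
The level $D$ is \emph{regular} if the following hold for some $\lambda>0$.
\begin{enumerate}
\item For $\omega$ near $0$, the minimum in \eqref{DefF} is attained by a distribution $Q_\omega=\sum_iq_i\delta_{a_i}$ with a fixed finite number of atoms, where $q_i>0$ and $a_i\in\mathcal A$ are $C^3$ functions of $\omega$. We set
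\begin{align*}
J_\omega(x)&:=-\log\sum_iq_ie^{-(\lambda+\eta)(a_i(x)-D)},\\
\Pi_\omega(i,x)&:=P(x)(1+g(x))\,q_i\,e^{J_\omega(x)-(\lambda+\eta)(a_i(x)-D)}.
\end{align*}
\item At $\omega=0$ the minimizer is unique, $F(0)>0$, and the mean of $a_i(x)$ under $\Pi_0$ is $D$.
\end{enumerate}
\end{Definition}

Let $(A,X)$ be the reconstruction and the source symbol under $\Pi_0$. Then $\jmath:=J_0$ is the tilted information, and $R:=F(0)=\E[\jmath(X)]$ is the rate-distortion function at $D$. Put $\jb:=\jmath-R$ and $V:=\|\jb\|^2$. We assume $V>0$ throughout.

The $C^3$ function $F$ lies below the objective in \eqref{DefF} with $Q$ frozen at $Q_\omega$, and it touches that objective at $\omega$. Hence
\begin{align}
\nabla_gF(\omega)=J_\omega-\E[J_\omega(X)],\qquad \partial_\eta F(\omega)=\sum_{i,x}\Pi_\omega(i,x)(a_i(x)-D). \label{Envelope}
\end{align}
Define a symmetric operator $\M$ on $\mathcal H$, a function $\mu\in\mathcal H$, and a number $\Delta$ by
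\begin{align}
F(\omega)=R+\ip g\jb-\tfrac12\ip g{\M g}+\eta\ip\mu g-\tfrac12\Delta\eta^2+O(|\omega|^3). \label{Taylor}
\end{align}
The same comparison gives $\Delta\geq\E[\operatorname{Var}(A(X)|X)]$. This quantity is positive, since otherwise all $a_i$ coincide and $R=0$. Put $\N:=\mathsf I-\M$ and
\[
b:=\frac{\ip\mu\jb}{V},\qquad \nu:=\frac{\mu-b\jb}{\sqrt\Delta},\qquad \xi(x,a):=\frac{a(x)-D-\mu(x)}{\sqrt\Delta}.
\]
Note that $\ip\nu\jb=0$. Inside norms and inner products, functions of $(x,a)$ are evaluated at $(X,A)$.

\begin{Definition}
For $t\in(0,1)$ and $v\in\mathcal H$, let
\[
\Gamma(t,v):=\|\xi+\nu\|^2-\frac{\|(1-t)\xi+\nu-\N v\|^2}{1-t},\qquad S(t,v):=t(1-t)-\ip v{\N v}.
\]
We define
\begin{align}
\Gamma^\star:=\sup_{S(t,v)\geq0}\Gamma(t,v),\qquad
\beta:=\frac12\left(\Gamma^\star-\frac{\ip\jb{\M\jb}}V\right). \label{Beta}
\end{align}
\end{Definition}

\subsection{Some Properties of Regular Levels}
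Replacing $a$ by $(a-D)/\sqrt\Delta$ and $\lambda$ by $\lambda\sqrt\Delta$ changes none of $\jmath,\M,\nu,\xi$. In this subsection and in Section \ref{Proof} we therefore take $D=0$ and $\Delta=1$. Put
\begin{align*}
Y(x,a)&:=\xi(x,a)+\nu(x)=a(x)-b\jb(x),\\
K_\omega(x,a)&:=\log(1+g(x))+J_\omega(x)-\jmath(x)-\eta a(x).
\end{align*}

\begin{Lemma}\label{LemLocal}
For small $\omega$ and every $a\in\mathcal A$,
\begin{gather}
\sum_xP(x)e^{\jmath(x)-\lambda a(x)+K_\omega(x,a)}\leq1, \label{Dual}\\
K_\omega(x,a)=(\N g)(x)-\eta\xi(x,a)-\tfrac12\big(\eta^2+\ip g{\N g}\big)+\chi_\omega(x)+O(|\omega|^3), \label{ExpK}\\
\sum_{i,x}\Pi_\omega(i,x)Y(x,a_i)=-\eta+\ip\nu g+O(|\omega|^2), \label{MeanY}
\end{gather}
where $\chi_\omega$ is a quadratic form in $\omega$ with coefficients in $\mathcal H$. Moreover, for all $g$ and $\eta$,
\begin{align}
\|\N g-\eta\xi\|^2\leq\eta^2+\ip g{\N g}. \label{Contraction}
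\end{align}
\end{Lemma}

\begin{IEEEproof}
Inequality \eqref{Dual} is Csisz\'ar's condition. It says that moving $Q_\omega$ toward $\delta_a$ does not decrease the objective in \eqref{DefF} to first order.

By \eqref{Envelope} and \eqref{Taylor},
\[
\E[J_\omega(X)]=F(\omega)-\ip g{J_\omega}=R+\tfrac12\ip g{\M g}-\tfrac12\eta^2+O(|\omega|^3),
\]
and $J_\omega=\jmath-\M g+\eta\mu+O(|\omega|^2)$. These identify the linear part of $K_\omega$ and the $P$-mean of its quadratic part, which proves \eqref{ExpK}. Equation \eqref{MeanY} follows from \eqref{Envelope} and \eqref{Taylor} after subtracting $b\ip\jb g$.

Finally, averaging \eqref{Dual} over $Q_0$ gives $\E[e^{K_\omega(X,A)}]\leq1$. The second-order term of this inequality is \eqref{Contraction}.
\end{IEEEproof}

Inequality \eqref{Contraction} gives $\N^2\leq\N$, so $0\leq\N\leq\mathsf I$. It also gives
\begin{align}
\|t\xi+\N v\|^2\leq t-S(t,v). \label{Ball}
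\end{align}
By convexity of the squared norm, $\Gamma(t,v)\leq\|t\xi+\N v\|^2/t$, so $\Gamma^\star\leq1$. Taking $v=0$ and $t\downarrow0$ shows $\Gamma^\star\geq0$. Thus $-\frac12\leq\beta\leq\frac12$.

\section{Sequential Soft Guessing Allowing Errors}\label{Main}
\subsection{Problem Setup}
Let $X^n\sim P^n$. A \emph{predictor} assigns a reconstruction in $\mathcal A$ to each position, as a function of the preceding source symbols. It \emph{covers} a sequence if its total loss on that sequence is at most $nD$.

A guessing strategy consists of a finite list of predictors and numbers $\pi_j\in[0,1]$. Before step $j$ the guesser gives up with probability $\pi_j$. Otherwise the guesser submits the $j$-th predictor and learns only whether it covers $X^n$. Let $G$ be the step at which the answer is first ``yes,'' and let $G=0$ if there is no such step.

\begin{Definition}
For $\rho>0$ and $\epsilon\in(0,1)$, let $C^\star_n(D,\rho,\epsilon)$ be the infimum of $\E[G^\rho]$ over strategies with $\mathbb P[G=0]\leq\epsilon$. Let $L^\star_n(D,\epsilon)$ be the least number of predictors that together cover $X^n$ with probability at least $1-\epsilon$.
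\end{Definition}

\begin{Remark}
By \eqref{Chain}, the same definition under log-loss gives the quantity $C^\star_{X^n}$ of \cite{Saito}. There the list is also required to cover every sequence. This can always be arranged by appending predictors after a step with $\pi_j=1$. The number $L^\star_n$ is the minimal size of a feedforward source code with excess-distortion probability at most $\epsilon$.
\end{Remark}

\subsection{Third-Order Expansion of the Minimal Cost}
\begin{Theorem}\label{MainTheorem}
Suppose that $D$ is regular and $V>0$. For every $\rho>0$ and $\epsilon\in(0,1)$, as $n\to\infty$,
\begin{align}
\log C^\star_n(D,\rho,\epsilon)&=\rho nR-\rho\sqrt{nV}\,\Phi^{-1}(\epsilon)+\Big(\rho\beta-\frac12\Big)\log n+o(\log n), \label{MainCost}\\
\log L^\star_n(D,\epsilon)&=nR-\sqrt{nV}\,\Phi^{-1}(\epsilon)+\beta\log n+o(\log n). \label{MainSize}
\end{align}
\end{Theorem}

\begin{IEEEproof}
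Section \ref{Common} contains the lemmas shared by both directions. Section \ref{Converse} proves the lower bounds, and Section \ref{Achievability} proves the upper bounds.
\end{IEEEproof}

\begin{Remark}
For finite $\mathcal A$, comparison with \cite[Theorem 1]{Tan} shows that feedforward divides the code size by $n^{1/2-\beta+o(1)}$. This is a polynomial saving whenever $\M\jb\neq0$.
\end{Remark}

\begin{Remark}
Log-loss is unbounded and is not covered by Theorem \ref{MainTheorem}. The coefficient $-(1+\rho)/2$ in the upper bound of \cite[Theorem 2]{Saito} corresponds to the extreme value $\beta=-\frac12$.
\end{Remark}

\section{Proof of Theorem \ref{MainTheorem}}\label{Proof}
\subsection{Typical Sequences and a Pathwise Identity}\label{Common}
We number symbols by the remaining length, so that a sequence $\mathbf x$ is revealed in the order $x_n,\ldots,x_1$. Let $a_s$ be the reconstruction used for $x_s$. Starting from a value $r_n\leq0$, define the remaining budget by
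\[
r_{s-1}:=r_s-a_s(x_s).
\]
The sequence is covered if $r_0\geq0$. Put $\jmath_n(\mathbf x):=\sum_s\jmath(x_s)$ and
\[
\gamma:=nR-\sqrt{nV}\,\Phi^{-1}(\epsilon),\quad s_0:=\lfloor e^{\sqrt{\log n}}\rfloor,\quad s_1:=\lfloor n/s_0\rfloor,\quad \tau:=(\log n)^{1/4}.
\]
By the Berry--Esseen theorem, there is $c_\epsilon>0$ such that for each fixed real $u$,
\begin{align}
\mathbb P[\jmath_n\leq\gamma+u\log n]=1-\epsilon+(c_\epsilon u+o(1))\frac{\log n}{\sqrt n}. \label{BE}
\end{align}

Fix $t\in(0,1)$ and $v\in\mathcal H$. They will be chosen differently in the two directions. Let
\begin{align}
f:=\frac{\N v-t\nu}{1-t},\qquad Z:=Y-f,\qquad \Upsilon:=Y^2-(1-t)Z^2,\qquad \kappa:=\frac{\ip f\jb}V. \label{Deff}
\end{align}
Then $\E[\Upsilon(X,A)]=\Gamma(t,v)$. Define $z_s$ for $0\leq s\leq n$, and the other state variables for $s_0\leq s\leq s_1$, by
\begin{align*}
z_s&:=\gamma-nR-\sum_{u>s}\jb(x_u)=z_0+\sum_{u\leq s}\jb(x_u),\\
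m_s&:=\kappa z_s-s\sum_{u=s+1}^{s_1}\frac{f(x_u)-\kappa\jb(x_u)}{u-1},\\
y_s&:=r_s-bz_s,\qquad w_s:=y_s-m_s,\qquad U_s:=\frac{y_s^2-(1-t)w_s^2}{2s}.
\end{align*}
All of them are known to the predictor before $x_s$ is revealed. Here $z_0=\gamma-\jmath_n$. Informally, $m_s$ estimates the adjusted budget $y_s$ from the source symbols alone, and $w_s$ is the estimation error. The definitions give
\begin{align}
y_{s-1}=y_s-Y(x_s,a_s),\qquad w_{s-1}=w_s-Z(x_s,a_s)+\frac{m_s-\kappa z_s}s. \label{Recursion}
\end{align}
Both directions use the parameter
\begin{align}
\omega_s=(g_s,\eta_s):=\frac1s\Big(\frac{z_s}V\jb+w_sv,\ -m_s-tw_s\Big). \label{Control}
\end{align}

Fix a constant $C_\star\geq2$, and let $\mathcal W:=\{\mathbf x:|z_0|\leq C_\star\log n\}$. Let $\mathcal T$ consist of the sequences in $\mathcal W$ that satisfy the following for all $h\in\mathcal H$ with $\|h\|=1$.
\begin{itemize}
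\item[(T1)] $|\sum_{u\in I}h(x_u)|\leq\sqrt{|I|}\log n$ for every integer interval $I\subset[1,s_1]$.
\item[(T2)] $|\sum_{u\leq s}h(x_u)|\leq\tau\sqrt s$ for $s\in\{s_0,s_1,n\}$, and $|m_{s_0}|\leq\tau\sqrt{s_0}$.
\item[(T3)] For every $s'\in(s_0,s_1]$, each of the following sums has absolute value at most $\tau^3$:
\[
\sum_{s_0<s\leq s'}\frac{z_sh(x_s)-\ip\jb h}s,\qquad \sum_{s_0<s\leq s'}\frac{m_s\nu(x_s)}s,\qquad \sum_{s_0<s\leq s_1}\frac{z_s^2-sV}{s^2}.
\]
\end{itemize}

\begin{Lemma}\label{LemTypical}
$P^n(\mathcal W\setminus\mathcal T)=o(\log n/\sqrt n)$.
\end{Lemma}

\begin{IEEEproof}
First replace $z_s$ by $\sum_{u\leq s}\jb(x_u)$ and omit the case $s=n$ of (T2). The remaining conditions depend only on $x_1,\ldots,x_{s_1}$. We check that they hold, with half the stated tolerances, with probability $1-o(1)$.

For (T1), use Hoeffding's inequality and a union bound. For (T2), use Chebyshev's inequality and $\operatorname{Var}(m_{s_0})=O(s_0)$. The first sum in (T3) is a martingale in $s'$ with variance $O(\log n)$. Since $\ip\nu\jb=0$, the second is a sum of the first kind plus an increment of a martingale in decreasing $s$, again with variance $O(\log n)$. Doob's inequality applies to both. The third sum has mean zero and variance $O(\log n)$, because $\operatorname{Cov}(z_s^2,z_u^2)=O(s^2)$ for $s\leq u$. These bounds suffice since $\tau^3/\sqrt{\log n}\to\infty$.

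Under (T1), restoring $z_0=O(\log n)$ changes the sums in (T3) by $\tilde O(s_0^{-1/2})$ and changes $m_{s_0}$ by $O(\log n)$. Given $x_1,\ldots,x_{s_1}$, the event $\mathcal W$ has probability $O(\log n/\sqrt n)$ by the Berry--Esseen theorem. This handles all the retained conditions.

If the omitted condition fails, then on one half of the sequence some unit $h$ has a sum exceeding $\tau\sqrt n/2$. This has probability $o(1)$, and we apply the same conditional bound for $\mathcal W$ using the other half.
\end{IEEEproof}

On $\mathcal T$, (T1) and summation by parts give $|z_s|+|m_s|\leq C\sqrt s\log n$ for $s_0\leq s\leq s_1$. In particular, $z_s$ and $m_s$ have bounded increments. For $\mathsf B\in\{\mathsf I,\M,\N\}$, put
\[
\Xi_s(\mathsf B):=\frac{z_s(\mathsf B\jb)(x_s)}{sV}-\frac{z_s^2\ip\jb{\mathsf B\jb}}{2s^2V^2}.
\]
By (T3), the partial sums of $\Xi_s(\mathsf B)$ are $O(\log n)$, and
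\begin{align}
\sum_{s_0<s\leq s_1}\Xi_s(\mathsf B)=\Big(\frac{\ip\jb{\mathsf B\jb}}{2V}+o(1)\Big)\log n. \label{SumXi}
\end{align}

We call a term \emph{negligible} if it is a fixed finite linear combination of terms of the following kinds:
\begin{itemize}
\item[(a)] $\tilde O(s^{-3/2})$;
\item[(b)] $m_s\nu(x_s)/s$;
\item[(c)] $h(x_s)k_s$, where $h\in\mathcal H$ is fixed, and $k_s$ is either $1/s$ or $s^{-2}$ times a monomial of degree two in $z_s,m_s,w_s$.
\end{itemize}
We write $\doteq$ for equality up to a negligible term.

\begin{Lemma}\label{LemNegligible}
Let $\mathbf x\in\mathcal T$ and $s'\leq s_1$. Suppose that $w_s$ has bounded increments and that $|w_s|\leq2\sqrt s\log^2n$ for $s_0<s\leq s'$. Then the sum of a negligible term over $s_0<s\leq s'$ is $o(\log n)$, uniformly.
\end{Lemma}

\begin{IEEEproof}
Kind (a) sums to $\tilde O(s_0^{-1/2})$, and kind (b) is covered by (T3). For kind (c), use blocks of length $B:=\lfloor s_0^{1/4}\rfloor$. On a block, $k_s$ is $\tilde O(1/s)$ and varies by $\tilde O(Bs^{-3/2})$, while $\sum h(x_s)=\tilde O(\sqrt B)$ by (T1). The total is therefore $\tilde O(Bs_0^{-1/2}+B^{-1/2})=o(1)$.
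\end{IEEEproof}

\begin{Lemma}\label{LemIdentity}
If $\mathbf x\in\mathcal T$, $s_0<s\leq s_1$, and $|w_s|\leq2\sqrt s\log^2n$, then for every $a_s\in\mathcal A$,
\begin{align}
K_{\omega_s}(x_s,a_s)+U_{s-1}-U_s\doteq\Xi_s(\N)+\frac{\Upsilon(x_s,a_s)}{2s}+\frac{S(t,v)w_s^2}{2s^2}. \label{Identity}
\end{align}
\end{Lemma}

\begin{IEEEproof}
We drop the subscript $s$ and the arguments $(x_s,a_s)$. By \eqref{Recursion},
\[
U_{s-1}-U_s\doteq\frac{m^2+2mw+tw^2}{2s^2}-\frac{yY-(1-t)wZ}s-\frac{(1-t)w(m-\kappa z)}{s^2}+\frac\Upsilon{2s}.
\]
By \eqref{Deff},
\[
yY-(1-t)wZ=(m+tw)\xi+m\nu+w\N v,\qquad (1-t)\kappa=\frac{\ip{\N v}\jb}V.
\]
By \eqref{ExpK} and \eqref{Control},
\[
K_{\omega_s}\doteq\Xi_s(\N)+\frac{w\N v+(m+tw)\xi}s-\frac{(m+tw)^2+w^2\ip v{\N v}}{2s^2}-\frac{(1-t)\kappa wz}{s^2}.
\]
Add the two expansions. The terms in $\xi$, $\N v$, $wz$, $m^2$, and $mw$ cancel, and $m\nu/s$ is negligible. What remains is \eqref{Identity}.
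\end{IEEEproof}

\subsection{Proof of the Converse Part}\label{Converse}
\begin{Lemma}\label{LemConverse}
Let $\delta>0$, and choose $(t,v)$ with $S(t,v)\geq0$ and $\Gamma(t,v)\geq\Gamma^\star-\delta$. For all large $n$, the set $\mathcal B$ covered by any predictor satisfies
\begin{align}
\sum_{\mathbf x\in\mathcal B}P^n(\mathbf x)e^{\jmath_n(\mathbf x)}&\leq1, \label{Crude}\\
\sum_{\mathbf x\in\mathcal B\cap\mathcal T}P^n(\mathbf x)e^{\jmath_n(\mathbf x)}&\leq n^{-\beta-1/2+\delta}. \label{Fine}
\end{align}
\end{Lemma}

\begin{IEEEproof}
Take $r_n=0$, so that $\mathcal B=\{r_0\geq0\}$, and let
\[
\mathsf P(\mathbf x):=\prod_sP(x_s)e^{\jmath(x_s)-\lambda a_s(x_s)}=P^n(\mathbf x)e^{\jmath_n+\lambda r_0}.
\]
If small parameters $\omega'_s$ depend only on $x_n,\ldots,x_{s+1}$, then iterating \eqref{Dual} gives
\begin{align}
\sum_{\mathbf x}\mathsf P(\mathbf x)\exp\Big\{\sum_sK_{\omega'_s}(x_s,a_s)\Big\}\leq1. \label{Super}
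\end{align}
The choice $\omega'_s=0$ proves \eqref{Crude}. To prove \eqref{Fine}, we first discard sequences whose total contribution is smaller than every fixed power of $1/n$.

\emph{Step 1: the size of $w_s$.} Discard the sequences with $r_0>\log^2n$. Since $K_{(0,\eta)}=-\eta\xi+O(\eta^2)$, inequality \eqref{Super} gives a Chernoff bound for $\sum_{u\leq s}\xi(x_u,a_u)$ under $\mathsf P$. We may therefore discard the sequences on which this sum exceeds $\sqrt s\log n$ in absolute value for some $s\in[s_0,s_1]$. Now
\[
y_s=r_0-bz_0+\sum_{u\leq s}\big(\xi(x_u,a_u)+\nu(x_u)\big),
\]
so the remaining sequences in $\mathcal B\cap\mathcal T$ satisfy $|w_s|\leq C\sqrt s\log n$.

\emph{Step 2: the average of $\Upsilon$.} Put
\[
\sigma(a):=\sum_xP(x)e^{\jmath(x)-\lambda a(x)}\leq1,\qquad P_a(x):=\frac{P(x)e^{\jmath(x)-\lambda a(x)}}{\sigma(a)}.
\]
Then $\mathsf P$ equals $\prod_s\sigma(a_s)$ times the probability measure under which $x_s$ has conditional distribution $P_{a_s}$. Discard the sequences with $\prod_s\sigma(a_s)<e^{-\log^2n}$.

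Cut $(s_0,s_1]$ into blocks of length $B$, and ignore an incomplete block. By Azuma's inequality, we may also assume that on every block the averages of $\Upsilon$ and of the symbol indicators are within $\log n/\sqrt B$ of the averages of their conditional means.

For a remaining sequence, the empirical distribution $\hat Q$ of the reconstructions on any block therefore satisfies
\[
\int\log\sigma\,d\hat Q=o(1),\qquad \int P_a\,d\hat Q(a)=P+o(1),
\]
where the second relation uses (T1). Any weak limit $Q$ of such distributions satisfies $\int e^{-\lambda a(x)}dQ(a)=e^{-\jmath(x)}$ for all $x$. It is a minimizer in \eqref{DefF} at $\omega=0$, so $Q=Q_0$. By compactness of $\mathcal A$, the block averages of $\Upsilon$ converge to $\Gamma(t,v)$ uniformly over predictors, blocks, and remaining sequences. Hence
\begin{align}
\sum_{s_0<s\leq s_1}\frac{\Upsilon(x_s,a_s)}{2s}=\big(\tfrac12\Gamma(t,v)+o(1)\big)\log n. \label{SumUps}
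\end{align}

\emph{Step 3: summation.} In \eqref{Super}, take
\[
\omega'_s=\begin{cases}0,&s>s_1,\\ \omega_s,&s_0<s\leq s_1,\\ (0,-y_{s_0}/s_0),&s\leq s_0.\end{cases}
\]
Replace it by $0$ whenever it leaves the neighborhood in Definition \ref{DefRegular}. For large $n$ this never happens on a remaining sequence. Lemmas \ref{LemNegligible} and \ref{LemIdentity}, together with \eqref{SumXi}, \eqref{SumUps}, and $S\geq0$, give
\[
\sum_{s_0<s\leq s_1}K_{\omega'_s}\geq\Big(\beta+\frac12-\frac\delta2-o(1)\Big)\log n+U_{s_1}-U_{s_0}.
\]
Completing the square shows $U_{s_1}\geq-m_{s_1}^2/(2ts_1)\geq-C\tau^2$.

For the final symbols, write $y,m,w$ for the values at $s_0$. By (T2), $\sum_{s\leq s_0}\xi=y-E$ with $E=O(\tau\sqrt{s_0})$. Thus \eqref{ExpK} and (T1) yield
\begin{align*}
\sum_{s\leq s_0}K_{\omega'_s}-U_{s_0}&=\frac{y(y-E)}{s_0}-\frac{y^2}{2s_0}-U_{s_0}+o(1)\\
&=\frac{(1-t)w^2-2(m+w)E}{2s_0}+o(1)\geq-C\tau^2.
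\end{align*}
The exponent in \eqref{Super} is consequently at least $(\beta+\frac12-\frac\delta2-o(1))\log n$ on every remaining sequence. Since $P^ne^{\jmath_n}\leq\mathsf P$ on $\mathcal B$, this proves \eqref{Fine}.
\end{IEEEproof}

Let $\delta\in(0,1)$ and $L_-:=e^\gamma n^{\beta-2\delta}$. Use \eqref{Fine} on $\mathcal T\cap\{\jmath_n>\gamma-\delta\log n\}$, and use \eqref{Crude} on $\{\jmath_n>\gamma+C_\star\log n\}$. Any list of at most $L_-$ predictors then covers probability at most
\[
\mathbb P[\jmath_n\leq\gamma-\delta\log n]+P^n(\mathcal W\setminus\mathcal T)+L_-e^{-\gamma}\big(n^{-\beta-1/2+2\delta}+n^{-C_\star}\big).
\]
By \eqref{BE} and Lemma \ref{LemTypical}, this is at most $1-\epsilon-n^{-1/2}$ for large $n$. Hence $L^\star_n>L_-$. Also, every strategy with error probability at most $\epsilon$ has $\mathbb P[G>L_-]\geq n^{-1/2}$, so $C^\star_n\geq L_-^\rho n^{-1/2}$. Letting $\delta\downarrow0$ gives the lower bounds in \eqref{MainCost} and \eqref{MainSize}.

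\subsection{Proof of the Achievability Part}\label{Achievability}
We first choose the parameters. For $c>0$, define
\begin{align}
d:=t+\ip{\nu-f}v,\qquad \vartheta:=1-2d+\frac{\|Z\|^2}c. \label{Deftheta}
\end{align}

\begin{Lemma}\label{LemParameters}
For every $\delta\in(0,1/2)$ there are $t\in(0,1)$, $v\in\mathcal H$, and $c>0$ such that
\begin{align}
\E[Z|X]=cv,\qquad cS(t,v)=\delta,\qquad \vartheta=2\delta,\qquad ct<1. \label{Parameters}
\end{align}
\end{Lemma}

\begin{IEEEproof}
For fixed $t$, maximize $\Gamma(t,v)+\delta\log S(t,v)$ over $v$ in the range of $\N$ with $S>0$. The domain is bounded, the Hessian is negative definite, and the objective tends to $-\infty$ at the boundary. So the maximizer exists and is smooth in $t$. If $\N=0$, it is $v=0$.

Put $c:=\delta/S$. Stationarity reads $\N(\E[Z|X]-cv)=0$. We may therefore replace $v$ by $\E[Z|X]/c$ without changing $\N v$, $f$, $\Gamma$, or $S$. This gives the first two conditions for every $t$.

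The derivative of the maximal value with respect to $t$ is
\begin{align}
2\ip\xi Z-\|Z\|^2+c(1-2t)=c\vartheta, \label{Derivative}
\end{align}
where the equality uses $\xi=Z+f-\nu$ and $\E[Z|X]=cv$. The maximal value tends to $-\infty$ as $t\uparrow1$, so $\vartheta<0$ for some $t$. As $t\downarrow0$, we have $\N v\to0$, $f\to0$, and $c\geq\delta/t\to\infty$. Hence $v\to0$ and $\vartheta\to1$. By continuity, $\vartheta=2\delta$ for some $t$.

For this $t$, multiply \eqref{Derivative} by $t$ and use $\ip{\N v}Z=c\ip v{\N v}$. With \eqref{Ball}, we obtain
\[
ct(1+2\delta)=2\delta+2\ip{t\xi+\N v}Z-t\|Z\|^2\leq2\delta+\frac{\|t\xi+\N v\|^2}t<1+2\delta.
\]
Thus $ct<1$.
\end{IEEEproof}

Fix $\delta\in(0,1/8)$ and parameters as in \eqref{Parameters}. Since $S>0$, we have $\Gamma(t,v)\leq\Gamma^\star$.

From now on, $r_n$ is uniform on $[-C_0,0]$ for a large constant $C_0$. The \emph{plain} random predictor draws its reconstructions independently from $Q_0$. Let $W(a|x):=Q_0(a)e^{\jmath(x)-\lambda a(x)}$ be the optimal test channel.

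\begin{Lemma}\label{LemPlain}
Let $0\leq s\leq s_1$ and $1\leq T\leq\log n$. Suppose that $|\sum_{u>s}h(x_u)|\leq T\sqrt n$ for all unit $h\in\mathcal H$. For large $n$, the density of $r_s$ under the plain predictor, at any $r$ with $|r|\leq\sqrt n$, is at least
\[
n^{-1/2}\exp\Big\{-CT^2-\sum_{u>s}\jmath(x_u)-\lambda r\Big\}.
\]
\end{Lemma}

\begin{IEEEproof}
The density is $1/C_0$ times the probability that $\sum_{u>s}a_u(x_u)\in[-r-C_0,-r]$. Changing measure from $Q_0$ to $W$ produces the factor $\exp\{-\sum_{u>s}\jmath(x_u)-\lambda r\}$, up to a constant.

Under $W$, the sum has independent bounded terms and mean $O(T\sqrt n)$. Its variance is of order $n$, because $\E[\operatorname{Var}(A(X)|X)]>0$. An exponential tilt of size $O(T/\sqrt n)$ moves the mean to the center of the interval and costs a factor $e^{-O(T^2)}$ there. By the Berry--Esseen theorem, the tilted probability of the interval is at least $n^{-1/2}$ if $C_0$ is large enough.
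\end{IEEEproof}

The \emph{steered} random predictor is defined as follows. It draws a starting index, which equals $s_1$ with probability $1/2$ and is otherwise uniform on $(s_0,s_1]$. From that index down to $s_0+1$, it draws $a_s$ from $Q_{\omega_s}$. At all other positions, and whenever $Q_{\omega_s}$ is undefined, it draws from $Q_0$. Each realization of its randomness is a predictor.

\begin{Lemma}\label{LemSteered}
For large $n$, the steered predictor covers each $\mathbf x\in\mathcal T$ with probability at least $e^{-\jmath_n(\mathbf x)}n^{-\beta-2\delta}$.
\end{Lemma}

\begin{IEEEproof}
Fix $\mathbf x\in\mathcal T$. For $s_0\leq s\leq s_1$, let $p_s$ be the density of $r_s$ on the following event: the starting index is at least $s$, and $|w_u|\leq2\sqrt u\log^2n$ at every steered position $u>s$. In this range, the map from $r_u$ to $r_{u-1}$ for a given atom has derivative $1+O(1/u)$. So the densities exist, and we use the versions given by the change-of-variables formula. Define $\psi_s$ by
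\begin{align}
p_s(r)=\varphi_s(w_s)\exp\Big\{-\sum_{u>s}\jmath(x_u)-\lambda r+U_s+\psi_s(r)\Big\},\qquad \varphi_s(w):=\frac{e^{-w^2/(2cs)}}{\sqrt s}, \label{Profile}
\end{align}
where $w_s$ and $U_s$ are evaluated at $r_s=r$. We bound $\psi_{s_0}$ from below.

\emph{Step 1: a bound at each starting index.} Lemma \ref{LemPlain} applies with $T=\tau+1$. Since $ct<1$, there is $c_0>0$ with
\[
\frac{w_s^2}{2cs}-U_s\geq\frac{c_0w_s^2-Cm_s^2}s.
\]
Counting only the realizations that start at $s$, we obtain, for $|w_s|\leq2\sqrt s\log^2n$,
\begin{align}
\psi_{s_1}(r)\geq-o(\log n),\qquad \psi_s(r)\geq\frac{c_0w_s^2}s-C\log^2n\quad(s_0<s\leq s_1). \label{Floor}
\end{align}

\emph{Step 2: one step of the recursion.} Put $x=x_s$. Fix a value $r$ of $r_{s-1}$ whose corresponding value $w$ of $w_{s-1}$ satisfies $|w|\leq\sqrt s\log^2n$. Regard $\omega_s$ and
\[
\zeta_i:=Z(x,a_i(\omega_s))-\frac{m_s-\kappa z_s}s
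\]
as functions of $w_s$. For each atom $i$, let $w^{(i)}$ be the solution of $w^{(i)}-\zeta_i(w^{(i)})=w$ in the permitted range, and let $r^{(i)}$ be the corresponding budget. Since $\Pi_\omega(i,x)=P(x)q_ie^{\jmath(x)-\lambda a_i(x)+K_\omega(x,a_i)}$, the change of variables gives
\begin{gather}
e^{\psi_{s-1}(r)}\geq\sum_iT_i\,e^{-(K_{\omega_s}+U_{s-1}-U_s)}\,e^{\psi_s(r^{(i)})}, \label{Push}\\
T_i:=\frac{\Pi_{\omega_s}(i,x)}{P(x)}\,\frac{\varphi_s(w^{(i)})}{\varphi_{s-1}(w)}\,\frac{dw^{(i)}}{dw}. \nonumber
\end{gather}
The $i$-th summand is evaluated at $w_s=w^{(i)}$ and $a_s=a_i(\omega_s)$. We claim that
\begin{align}
\log\sum_iT_i\doteq\Xi_s(\mathsf I)+\frac\vartheta{2s}\Big(\frac{w^2}{cs}-1\Big). \label{Filter}
\end{align}
In negligible terms, and in terms of order $w^2/s^2$, we may interchange $w$ and $w^{(i)}$ at a cost of $\tilde O(s^{-3/2})$.

To prove \eqref{Filter}, put $H_i:=\Pi_{\omega_s}(i,x)\varphi_s$, as a function of $w_s$. Its $k$-th derivative is $\tilde O(s^{-k/2})H_i$ for $k\leq3$. Also $w^{(i)}=w+\zeta_i(w)+O(1/s)$ and $dw^{(i)}/dw=1+\zeta_i'(w)+O(s^{-2})$. Taylor's formula gives
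\[
H_i(w^{(i)})\frac{dw^{(i)}}{dw}=\Big[H_i+(\zeta_iH_i)'+\tfrac12\zeta_i^2H_i''+\tilde O(s^{-3/2})H_i\Big](w).
\]
Let $E_k(x):=\sum_i\Pi_{\omega_s}(i,x)\zeta_i^k/P(x)$, evaluated at $w_s=w$. Summing over $i$, we get
\begin{align}
\frac{\varphi_{s-1}(w)}{\varphi_s(w)}\sum_iT_i=E_0+\partial_wE_1-\frac{wE_1}{cs}+\frac{E_2}{2cs}\Big(\frac{w^2}{cs}-1\Big)+\tilde O(s^{-3/2}). \label{Moments}
\end{align}
The three moments are
\begin{align*}
E_0(x)&=1+\frac{z_s\jb(x)}{sV}+\frac{wv(x)}s,\\
E_1(x)&=cv(x)+\frac{l_x(z_s,m_s,w)}s+\tilde O(1/s),\\
E_2(x)&=\E[Z^2|X=x]+\tilde O(s^{-1/2}).
\end{align*}
Here we used $\E[Z|X]=cv$. The function $l_x$ is a linear form with fixed coefficients, and $\partial_wE_1=\partial_wl_x/s+\tilde O(s^{-3/2})$. By \eqref{MeanY} and \eqref{Control},
\[
\frac1s\sum_xP(x)l_x=-\eta_s+\ip{\nu-f}{g_s}-\frac{m_s-\kappa z_s}s=\frac{d\cdot w}s.
\]
The terms $\pm wv(x)/s$ in \eqref{Moments} cancel. Apart from $1+z_s\jb(x)/(sV)$, the remaining terms are $\tilde O(1/s)$, and each differs from its $P$-mean by a negligible term. These means add up to
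\[
\frac1{2s}\Big(-2d+\frac{\|Z\|^2}c\Big)\Big(\frac{w^2}{cs}-1\Big).
\]
Finally, $\log(\varphi_s(w)/\varphi_{s-1}(w))\doteq\frac1{2s}(\frac{w^2}{cs}-1)$ and $\log(1+z_s\jb(x)/(sV))\doteq\Xi_s(\mathsf I)$. By \eqref{Deftheta}, this proves \eqref{Filter}.

Now insert \eqref{Identity} and \eqref{Filter} into \eqref{Push}. Since $T_i=\Pi_0(i,x)/P(x)+\tilde O(s^{-1/2})$, averaging over $i$ replaces $\Upsilon/(2s)$ by $\E[\Upsilon|X=x]/(2s)\doteq\Gamma(t,v)/(2s)$. The coefficient of $w^2/(2s^2)$ is $\vartheta/c-S=\delta/c>0$, so that term can be dropped. Up to a negligible term,
\begin{align}
\psi_{s-1}(r)\geq\min_i\psi_s(r^{(i)})+\Xi_s(\M)-\frac{\Gamma^\star+2\delta}{2s}. \label{OneStep}
\end{align}

\emph{Step 3: iteration.} Start from any $r_{s_0}=r=O(\tau\sqrt{s_0})$, and repeatedly pass to a minimizing $r^{(i)}$ in \eqref{OneStep}. Stop when $|w_s|>\sqrt s\log^2n$ for the first time, or at $s=s_1$. The resulting path $w_s$ has bounded increments, so Lemma \ref{LemNegligible} applies.

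In the first case, \eqref{Floor} bounds the terminal value of $\psi$ from below by a positive multiple of $\log^4n$, while the accumulated terms are $O(\log n)$. In the second case, we use \eqref{SumXi} and the first bound in \eqref{Floor}. In both cases,
\[
\psi_{s_0}(r)\geq-(\beta+\delta+o(1))\log n.
\]
By (T2), $\varphi_{s_0}(w_{s_0})e^{U_{s_0}}\geq n^{-o(1)}$ for these $r$. Hence
\begin{align}
p_{s_0}(r)\geq n^{-\beta-\delta-o(1)}\exp\Big\{-\sum_{u>s_0}\jmath(x_u)-\lambda r\Big\}. \label{FinalDensity}
\end{align}

\emph{Step 4: the final symbols.} Let $\Sigma:=\sum_{s\leq s_0}a_s(x_s)$. The covering probability is at least
\[
\E_{Q_0}\Big[\int_\Sigma^{\Sigma+1}p_{s_0}(r)\,dr\Big]=e^{-\sum_{s\leq s_0}\jmath(x_s)}\,\E_W\Big[e^{\lambda\Sigma}\int_\Sigma^{\Sigma+1}p_{s_0}(r)\,dr\Big].
\]
By (T2) and Chebyshev's inequality, $|\Sigma|\leq C\tau\sqrt{s_0}$ with $W$-probability at least $1/2$. The lemma follows from \eqref{FinalDensity}.
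\end{IEEEproof}

We now construct the strategy. Apply Lemma \ref{LemPlain} with $s=0$ and $T=C\sqrt{\log n}$, and integrate over $r\in[0,1]$. By Hoeffding's inequality, there are a constant $C_1>0$ and a set $\mathcal G$ of probability at least $1-1/n$ on which the plain predictor covers $\mathbf x$ with probability at least $n^{-C_1}e^{-\jmath_n(\mathbf x)}$. Put
\[
C_\star:=C_1+2+1/\rho,\qquad L_+:=\lfloor e^\gamma n^{\beta+4\delta}\rfloor.
\]
Draw $L_+$ predictors independently, each plain or steered with equal probability. For each sequence concerned, each of the following fails with probability at most $e^{-n^\delta/3}$.
\begin{itemize}
\item A sequence in $\mathcal T$ with $\jmath_n\leq\gamma+\delta\log n$ is covered by the list.
\item A sequence in $\mathcal G$ with $\jmath_n<\gamma-C_\star\log n$ is covered within the first $L_+n^{-1/\rho}$ guesses.
\end{itemize}
Fix a list for which the exceptional sequences have total probability at most $1/n$, and give up only after step $L_+$. By \eqref{BE} and Lemma \ref{LemTypical}, the error probability is at most $\epsilon$ for large $n$. Thus $L^\star_n\leq L_+$.

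To bound the cost, note that $P^n(\mathcal W)=O(\log n/\sqrt n)$. By \eqref{Crude}, the covered sequences with $\jmath_n>\gamma+C_\star\log n$ have probability at most $L_+e^{-\gamma}n^{-C_\star}\leq1/n$. The sequences with $\jmath_n<\gamma-C_\star\log n$ contribute $O(L_+^\rho/n)$ to $\E[G^\rho]$. Therefore
\[
C^\star_n\leq L_+^\rho\cdot O(\log n/\sqrt n).
\]
Letting $\delta\downarrow0$ completes the proof of Theorem \ref{MainTheorem}.

\section{Evaluation of the Coefficient}\label{Explicit}
We return to the original scale of the loss. We use three standard consequences of convexity in \eqref{DefF}. Condition \eqref{Dual} is sufficient for optimality. All minimizers give the same $J_\omega$. Every minimizer is supported where \eqref{Dual} holds with equality.

\subsection{Tunable Loss}
Let $k:=|\mathcal X|$. For $u\geq0$, put
\[
\hat P_u:=\frac{(e^u,1,\ldots,1)}{e^u+k-1},\qquad B_u:=\frac{(e^{u/\alpha},1,\ldots,1)}{e^{u/\alpha}+k-1}.
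\]
Let $D(u)$ be the mean under $B_u$ of the loss \eqref{Tunable} of $\hat P_u$. We write $H$ for the Shannon entropy.

\begin{Theorem}\label{ThmTunable}
Let $\alpha\in(1,\infty)$, and let $P$ be nonuniform. There is $u_0\geq0$, with $u_0=0$ if $k=2$, such that the following holds. If $u>u_0$ and $\min_xP(x)>(e^{u/\alpha}+k-1)^{-1}$, then $D(u)$ is regular, $R=H(P)-H(B_u)$, $V=\operatorname{Var}(\log P(X))$, and
\begin{align}
\beta=-\frac12\left(\frac{\theta u}{e^{\theta u}-1}+\frac{(k-1)\theta u}{e^u+k-1}\right). \label{BetaTunable}
\end{align}
\end{Theorem}

\begin{IEEEproof}
We first maximize $\sum_xe^{-\lambda a(x)}$, or equivalently $\sum_xh(\hat P(x))$ with $h(p):=e^{\lambda p^\theta/\theta}$. The derivative $h'$ is infinite at $0$, and it first decreases strictly and then increases strictly. So a maximizer is positive and takes at most two values. If it takes two, the larger lies where $h$ is strictly convex and can occur only once. Hence every maximizer is a permutation of some $\hat P_u$.

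Along this family, the derivative of the objective has the sign of $\lambda-\Lambda(u)$, where
\begin{gather}
\Lambda(u):=\frac{\theta u\,(e^u+k-1)^\theta}{\alpha(e^{\theta u}-1)},\nonumber\\
\frac{u\Lambda'(u)}{\Lambda(u)}=1-\frac{\theta u}{e^{\theta u}-1}-\frac{(k-1)\theta u}{e^u+k-1}. \label{LogDer}
\end{gather}
The function $\Lambda$ is bounded near $0$, has positive derivative for large $u$, and tends to infinity. For $k=2$, expression \eqref{LogDer} exceeds $1-\theta u/\sinh(\theta u)>0$ for all $u>0$. So there is $u_0$ as stated such that, for $u>u_0$, we have $\Lambda'(u)>0$ and the maximizers at $\lambda=\Lambda(u)$ are exactly the $k$ permutations of $\hat P_u$. The corresponding vectors $e^{-\lambda a}$ are proportional to the permutations of $B_u$.

These permutations are linearly independent. By the assumption on $\min_xP(x)$, every distribution near $P$ is a mixture of them with positive weights, which are smooth in the distribution and in $u$. These weights satisfy \eqref{Dual} and give the unique minimizer. Moreover, $F(\omega)$ equals $H(P(1+g))$ plus a function of $\eta$ alone. This proves regularity and the formulas for $R>0$ and $V$. It also gives $\M=\mathsf I$ and $\mu=0$, so that
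\[
\Gamma^\star=\|\xi\|^2=\operatorname{Var}(A(X))/\Delta.
\]

Let $p$ be the largest entry of $B_u$, and let $\ell:=u/(\alpha\lambda)$ be the gap between the two loss values. Then $\operatorname{Var}(A(X))=p(1-p)\ell^2$. Since $\hat P_u$ minimizes the mean loss under $B_u$, we have $D'(u)=-p(1-p)\ell/\alpha$. Also $\Delta=-D'(u)/\Lambda'(u)$. Thus $\Gamma^\star=u\Lambda'(u)/\Lambda(u)$, and \eqref{BetaTunable} follows from \eqref{LogDer}.
\end{IEEEproof}

\begin{Remark}
Since $D(u)\to0$ as $u\to\infty$, the theorem covers all sufficiently small $D>0$. For $k=2$, the rate tends to $0$ at the other end of the permitted range of $u$, so it covers every $D>0$ with positive rate. For $k=2$ and fixed $B_u$, the coefficient \eqref{BetaTunable} tends to $-\frac12$ as $\alpha\downarrow1$ and to $0$ as $\alpha\to\infty$. Hence every value in $(-\frac12,0)$ occurs.
\end{Remark}

\subsection{Finite Reconstruction Alphabets}
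\begin{Theorem}\label{ThmFinite}
Let $\mathcal A$ be finite, and suppose that condition 2) of Definition \ref{DefRegular} holds and $V>0$. Suppose also that \eqref{Dual} is strict at $\omega=0$ for every $a$ outside the support of $Q_0$. Then $D$ is regular, and the following hold.
\begin{enumerate}
\item $\M$ is the orthogonal projection onto $\mathcal R:=\{\E[\phi(A)|X]:\E[\phi(A)]=0\}$.
\item $\mu$ is the unique element of $\mathcal H$ for which $A(X)-D-\mu(X)$ is orthogonal to all functions of $A$ and to $\mathcal R^\perp\subset\mathcal H$. The variance of this residual is $\Delta$.
\item With $\nu_1:=\|\M\nu\|$ and $\nu_2:=\|\N\nu\|$,
\begin{align}
2\beta=-\frac{\|\M\jb\|^2}V+
\begin{cases}
(1-\nu_1)^2+\nu_2^2,&\nu_1^2+\nu_2^2\leq\nu_1,\\[1mm]
\dfrac{\nu_2^2}{\nu_1^2+\nu_2^2},&\nu_1^2+\nu_2^2>\nu_1.
\end{cases} \label{BetaFinite}
\end{align}
\end{enumerate}
\end{Theorem}

\begin{IEEEproof}
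The vectors $e^{-\lambda a}$ on the support of $Q_0$ are linearly independent. Indeed, equality in \eqref{Dual} forces the coefficients of any linear relation to sum to zero, so a relation would contradict uniqueness. The Hessian of \eqref{DefF} in the weights on this support is therefore positive definite. The implicit function theorem gives smooth weights, and the strict inequalities persist for small $\omega$. So $D$ is regular, with atoms that do not depend on $\omega$.

Consequently, \eqref{Dual} is an equality on the support of $Q_0$ for all small $\omega$. Its linear term gives $\E[\N g|A]=\E[\xi|A]=0$. Its quadratic term gives equality in \eqref{Contraction}, so $\|\xi\|=1$ and $\xi$ is orthogonal to the range of $\N$. Differentiating the definition of $J_\omega$ in $g$ shows $\M g\in\mathcal R$, and $\E[\N g|A]=0$ says $\N g\perp\mathcal R$. This proves 1) and the properties of $\mu$ in 2). The difference of two functions with these properties is orthogonal to both $\mathcal R$ and $\mathcal R^\perp$, which gives uniqueness.

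For 3), maximizing $\Gamma(t,v)$ over $\|\N v\|^2\leq t(1-t)$ gives
\[
t+\nu_1^2+\nu_2^2-\frac{\nu_1^2+\big[(\nu_2-\sqrt{t(1-t)})^+\big]^2}{1-t}.
\]
This function of $t$ is continuously differentiable. It is concave because $\Gamma$ and $S$ are jointly concave.

Where the positive part vanishes, the stationary point is $t=1-\nu_1$. It lies in that region exactly when $\nu_1^2+\nu_2^2\leq\nu_1$. Elsewhere the function equals $2\nu_2y-(\nu_1^2+\nu_2^2)y^2$ with $y=\sqrt{t/(1-t)}$. Its stationary point $y=\nu_2/(\nu_1^2+\nu_2^2)$ lies in this second region when $\nu_1^2+\nu_2^2>\nu_1$. Substitution gives \eqref{BetaFinite}, with $t=0$ and $t=1$ understood as limits.
\end{IEEEproof}

\begin{Remark}
For a binary source, Theorem \ref{ThmFinite} gives $\M=\mathsf I$ and $\nu=0$, so $\beta=0$.

Next, take Hamming loss and $P=(p_1,p_2,p_3)$ with $p_1\geq p_2>p_3$ and $2p_3<D<1-p_1$. The optimal distribution uses the letters $1$ and $2$. Given letter $1$, the source has distribution $(1-D,D-p_3,p_3)$, and symmetrically for letter $2$. Inequality \eqref{Dual} is strict for letter $3$, and $\jmath(x)=-\log\max\{p_x,D-p_3\}$ up to a constant. The space $\mathcal R^\perp$ is spanned by the centered indicator of $\{X=3\}$. It contains $\mu$, and $\|\mu\|^2/\Delta=p_3(1-D)/(D-p_3)$. With $V_2:=\operatorname{Var}(\E[\jmath(X)|\mathbf 1\{X=3\}])$ and $V_1:=V-V_2$, formula \eqref{BetaFinite} becomes
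\[
\beta=\frac1{2V}\left[\left(\sqrt{V_2}-\sqrt{\frac{p_3(1-D)}{D-p_3}\,V_1}\right)^{\!+}\right]^2.
\]
For example, $\beta\approx0.235$ when $P=(0.5,0.4,0.1)$ and $D=0.3$. The coefficient equals $\frac12$ when $p_1=p_2$. When $p_1>p_2$, it tends to $0$ as $D\uparrow1-p_1$. Hence every value in $(0,\frac12]$ occurs.
\end{Remark}

\section{Concluding Remark}\label{Conclusion}
Reading a soft guess as a predictor extends soft guessing allowing errors to general bounded losses. For finite-alphabet memoryless sources at regular levels with positive dispersion, we determined the third-order term of the guessing cost and of lossy source coding with feedforward. Two questions are left open.

\subsubsection{The remainder}
Our remainder is $o(\log n)$. The proof uses compactness in the converse and approximately optimal parameters in both directions, so it does not give $O(1)$.

\subsubsection{Other levels and sources}
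Theorem \ref{MainTheorem} does not cover zero dispersion, sources with memory, or levels with several optimal reconstruction distributions. In the last case a predictor may also be able to control the variance of its loss, and Step 2 in the proof of Lemma \ref{LemConverse} no longer applies.

\begin{thebibliography}{99}
\bibitem{Arikan}
E. Arikan, ``An inequality on guessing and its application to sequential decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 1, pp. 99--105, 1996.

\bibitem{ArikanMerhav}
E. Arikan and N. Merhav, ``Guessing subject to distortion,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, no. 3, pp. 1041--1056, 1998.

\bibitem{Cooper}
J. N. Cooper and R. B. Ellis, ``Linearly bounded liars, adaptive covering codes, and deterministic random walks,'' arXiv:0909.0029, 2009.

\bibitem{Csiszar}
I. Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol. 9, pp. 57--71, 1974.

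\bibitem{Ingber}
A. Ingber and Y. Kochman, ``The dispersion of lossy source coding,'' in \emph{Proc. Data Compression Conf.}, 2011.

\bibitem{Kalman}
R. E. Kalman and R. S. Bucy, ``New results in linear filtering and prediction theory,'' \emph{J. Basic Eng.}, vol. 83, pp. 95--108, 1961.

\bibitem{Kelly}
J. L. Kelly, Jr., ``A new interpretation of information rate,'' \emph{Bell Syst. Tech. J.}, vol. 35, pp. 917--926, 1956.

\bibitem{Kostina}
V. Kostina and S. Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, pp. 3309--3338, 2012.

\bibitem{Kurri}
G. R. Kurri, O. Kosut, and L. Sankar, ``Evaluating multiple guesses by an adversary via a tunable loss function,'' in \emph{Proc. IEEE ISIT}, 2021, pp. 2002--2007.

\bibitem{Kuzuoka}
S. Kuzuoka, ``On the conditional smooth R\'enyi entropy and its applications in guessing and source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 3, pp. 1674--1690, 2020.

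\bibitem{Liao}
J. Liao, O. Kosut, L. Sankar, and F. P. Calmon, ``Tunable measures for information leakage and applications to privacy-utility tradeoffs,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 12, pp. 8043--8066, 2019.

\bibitem{Lueker}
G. S. Lueker, ``Average-case analysis of off-line and on-line knapsack problems,'' \emph{J. Algorithms}, vol. 29, no. 2, pp. 277--305, 1998.

\bibitem{Massey}
J. L. Massey, ``Guessing and entropy,'' in \emph{Proc. IEEE ISIT}, 1994, p. 204.

\bibitem{Saito}
S. Saito, ``Soft guessing under log-loss distortion allowing errors,'' arXiv:2307.11306, 2023.

\bibitem{SaitoJoudeh}
S. Saito and H. Joudeh, ``Soft guessing under logarithmic loss allowing errors and variable-length source coding,'' arXiv:2510.09015, 2025.

\bibitem{Sakai}
Y. Sakai and V. Y. F. Tan, ``On smooth R\'enyi entropies: A novel information measure, one-shot coding theorems, and asymptotic expansions,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 3, pp. 1496--1531, 2022.

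\bibitem{Tan}
V. Y. F. Tan, ``Third-order asymptotics for fixed-length lossy compression of discrete memoryless sources,'' arXiv:2611.13573, 2026.

\bibitem{Venkataramanan}
R. Venkataramanan and S. S. Pradhan, ``Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 6, pp. 2154--2179, 2007.

\bibitem{Weissman}
T. Weissman and N. Merhav, ``On competitive prediction and its relation to rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, no. 12, pp. 3185--3194, 2003.

\bibitem{Wu}
H. Wu and H. Joudeh, ``Soft guessing under logarithmic loss,'' in \emph{Proc. IEEE ISIT}, 2023, pp. 466--471.
\end{thebibliography}

\end{document}
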